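\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry,setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}
\title{Nontestability of the Triangular Instrumental Variable Model:
A Short Proof by Redrawing the Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\onehalfspacing

\begin{abstract}
In this paper, I give a short proof of the nontestability result of
\citet{GKW}: a triangular model with a continuous treatment and a monotone
first stage places no restriction on the outcome when the conditional quantiles
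of the treatment are one-to-one in the instrument. The proof keeps the observed
treatment and instrument, and redraws the outcome given the treatment and its
conditional rank. It needs no auxiliary lemma, no separate handling of mass
points, and no inverse of the first stage in the instrument. The surjectivity
assumed in the original statement is not used. When injectivity also fails, the
same construction gives the sharp testable implications of the model.
\end{abstract}

{\footnotesize \textbf{Keywords}: Triangular models, IV, control function,
nontestability, sharp testable implications.}

\section{Introduction}

A parametric instrumental variable (IV) model can be rejected either because the
instrument is invalid or because the functional form is wrong. It is therefore
useful to know what can still be tested once the functional form is removed.
\citet{GKW} (henceforth GKW) answer this question for the triangular model of
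\citet{IN}. Their main result on testability, Proposition~3, concerns data in
which each conditional quantile of the treatment is a bijective function of the
instrument. For such data, the model implies nothing beyond a regularity
property of the treatment distribution.

In this paper, I prove that result in two short steps. Let $V$ be the rank of
the treatment $X$ given the instrument $Z$. Discard the outcome $Y$, and use
independent noise to draw a new one from the distribution of $Y$ given $(X,V)$.
The instrument is valid for the new outcome, because the noise was chosen
independently. The distribution of the data is unchanged, because $Z$ is
constant given $(X,V)$. The only tools are conditional distributions and the
definition of a quantile, and both are already needed to state the result.

Two earlier arguments are close to this one, and I borrow from each. GKW keep
the observed outcome and extract an error term from it, namely its conditional
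rank. They must then show that the rank gives back the outcome (their Lemma~3),
that it can be made uniform by randomizing at mass points (their Lemma~4, a form
of the distributional transform in \citealp{Rusch}), and that it is independent
of the instrument given $V$. I use their structural functions but never form the
rank of the outcome, so none of these three tasks arises.

The idea of using independent noise is due to \citet[Lemma~1]{Pearl}, whose
lemma also underlies the proof of Pearl's conjecture by \citet{Gunsilius}.
Working with densities, Pearl takes generators for $X$ given $Z$ and for $Y$
given $(X,Z)$, solves the first for $Z$, and substitutes the solution into the
second. To turn this into a proof of the GKW result, one must supply both
generators and also show that the solution is jointly measurable. For a general
Borel first stage, the standard tool for the last step is the Lusin--Souslin
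theorem \citep[Section~15.A]{Kechris}. Conditioning on $(X,V)$ in place of
$(X,Z)$ removes the inversion, the substitution, and this measurability problem.
It also lets the argument go through when no inverse exists. In related work,
\citet{HR} give a condition under which a nonseparable triangular model leaves
the observed distribution unrestricted; I have not been able to consult their
proof.

Section~\ref{sec:main} sets out the model and the nontestability result.
Section~\ref{sec:relax} drops the one-to-one condition and, for completeness,
also derives the identification formulas in Theorem~1 of GKW.
Section~\ref{sec:summary} summarizes. The proofs are in the appendices.

\section{Testable Implications in the Triangular Model}\label{sec:main}

\subsection{Model and Assumptions}

The data consist of a real outcome $Y$, a real treatment $X$, and an instrument
$Z$ with support $\mathcal Z\subseteq\mathbb R^k$. The model is
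\begin{equation}\label{eq:model}
Y=g(X,U),\qquad X=h(Z,V),
\end{equation}
where $g$ and $h$ are Borel functions, $U$ is an unobserved vector, and $V$ is
an unobserved scalar. Throughout, a distribution function $F$ is called strictly
increasing if it is so on the interval $\{0<F<1\}$. The following are
Assumptions~5--7 of GKW.

\begin{assumption}[Independence]\label{a:ind}
The instrument $Z$ is independent of the pair $(U,V)$.
\end{assumption}

\begin{assumption}[Monotone first stage]\label{a:mon}
Each map $h(z,\cdot)$, $z\in\mathcal Z$, is continuous and strictly
increasing.\footnote{GKW write ``monotonic'' and use the increasing case.
Requiring an increasing $h$ only strengthens Proposition~\ref{prop:main}.
Theorem~\ref{thm:id} needs it: if $V$ is uniform, $X=Z-V$ and $Y=XV$, then the
conditional rank of $X$ is $1-V$, and the formula for the marginal treatment
effect returns $(x-x')(1-p)$ in place of $(x-x')p$.}
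\end{assumption}

\begin{assumption}[Continuous heterogeneity]\label{a:cdf}
$V$ has an absolutely continuous, strictly increasing distribution function.
\end{assumption}

A distribution of $(Y,X,Z)$ is \emph{compatible with the model} if it is
generated by some structure satisfying \eqref{eq:model} and
Assumptions~\ref{a:ind}--\ref{a:cdf}. A set of implications leaves nothing
further to test when every distribution satisfying them is compatible with the
model.

All conditional distributions are regular versions. That is, for random vectors
$S$ and $T$, the distribution of $T$ given $S=s$ is a probability kernel
$\kappa_s$ such that
\begin{equation}\label{eq:kernel}
\mathbb P\big((S,T)\in D\big)=\int\kappa_s\{t:(s,t)\in D\}\,\mathbb P_S(ds)
\quad\text{for all Borel }D.
\end{equation}
Such a kernel always exists \citep[Theorems~6.3 and~6.4]{Kallenberg}. The
quantile function of $F$ is $Q(w)=\inf\{y:F(y)\ge w\}$ for $0<w<1$. Since $F$ is
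nondecreasing and right-continuous,
\begin{equation}\label{eq:quantile}
Q(w)\le y\iff w\le F(y).
\end{equation}
In particular, a conditional quantile is jointly Borel in $w$ and the
conditioning value.

\subsection{Nontestability}

Write $P(z,x)=\mathbb P(X\le x\mid Z=z)$. The regularity property mentioned in
the introduction is
\begin{equation}\label{eq:reg}
P(z,\cdot)\text{ is continuous and strictly increasing for each }z\in\mathcal Z.
\end{equation}

\begin{condition}\label{c:inj}
For each $v\in(0,1)$, the map $z\mapsto Q_{X\mid Z=z}(v)$ is one-to-one on
$\mathcal Z$.
\end{condition}

\noindent Condition~1 of GKW asks in addition that these maps be onto the
support of $X$. Their Proposition~3 is therefore contained in the next result.

\begin{proposition}[Nontestability]\label{prop:main}
Every distribution of $(Y,X,Z)$ that satisfies \eqref{eq:reg} and
Condition~\ref{c:inj} is compatible with the model.
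\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

\noindent No density or moment is assumed to exist. Both $Y$ and $Z$ may be
discrete, continuous, or mixed.

\begin{remark}\label{rem:as}
Testability depends only on the distribution of the data, but the proof in GKW
also makes \eqref{eq:model} hold almost surely for the original outcome, after
auxiliary randomization. This form follows by the usual transfer argument.
Appendix~\ref{app:main} constructs $(Y^*,X,Z,W)$, where $(Y^*,X,Z)$ is
distributed as the data and the unobservables are $V=P(Z,X)$ and $U=(V,W)$. Draw
$\tilde W$ from the distribution of $W$ given $(Y^*,X,Z)$, evaluated at the
observed $(Y,X,Z)$. By \eqref{eq:kernel}, $(Y,X,Z,\tilde W)$ is distributed as
$(Y^*,X,Z,W)$. Hence $Z\indep(V,\tilde W)$, and $Y=g(X,(V,\tilde W))$ almost
surely.
\end{remark}

\section{Relaxing the One-to-One Condition}\label{sec:relax}

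Nothing in this section is used to prove Proposition~\ref{prop:main}. By
Assumption~\ref{a:cdf}, one may replace $V$ by $F_V(V)$ and $h(z,\cdot)$ by
$h(z,Q_V(\cdot))$, so I take $V$ to be uniform on $(0,1)$. Let $\mu_p$ be the
distribution of $U$ given $V=p$, and let $K_{x,p}$ be its image under
$g(x,\cdot)$. Thus $K_{x,p}$ is the distribution of the potential outcome
$Y_x=g(x,U)$ given $V=p$. The next lemma is the control function property of
\citet{IN}.

\begin{lemma}[Control function]\label{lem:cf}
Under \eqref{eq:model} and Assumptions~\ref{a:ind}--\ref{a:cdf}, a version of
$P$ satisfies \eqref{eq:reg}, and $V=P(Z,X)$ almost surely. Moreover, $K_{X,V}$
is the distribution of $Y$ both given $(X,V,Z)$ and given $(X,V)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:cf}.
\end{proof}

\subsection{Sharp Testable Implications}

\begin{proposition}[Sharpness]\label{prop:sharp}
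A distribution of $(Y,X,Z)$ is compatible with the model if and only if a
version of $P$ satisfies \eqref{eq:reg} and
\begin{equation}\label{eq:ci}
Y\indep Z\mid\big(X,P(Z,X)\big).
\end{equation}
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}
The necessity of \eqref{eq:ci} is known. It appears in Remark~5 of GKW,
\citet{DHS} build a test on a restriction of this kind, and
\citet[Appendix~A.2]{Chen} recommend it as a diagnostic. Sufficiency says that
nothing else can be tested. It is an instance of the general link between
conditional independence and randomization
\citep[Proposition~6.13]{Kallenberg}, although the proof here does not invoke
that result.
\end{remark}

\subsection{Identification of Treatment Effects}

The marginal treatment effect is
$\operatorname{MTE}(p;x,x')=\mathbb E[Y_x-Y_{x'}\mid V=p]$, and the average
structural function is $\operatorname{ASF}(x)=\mathbb E[Y_x]$. Let
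$\mathcal P_x$ be the support of $P(Z,X)$ given $X=x$.

\begin{theorem}[GKW, Theorem~1]\label{thm:id}
Let \eqref{eq:model} and Assumptions~\ref{a:ind}--\ref{a:cdf} hold, and let $Y$
and each $Y_x$ be integrable. There is a version $m(x,p)$ of
$\mathbb E[Y\mid X=x,P(Z,X)=p]$ such that, for all $x$ and $x'$,
\[
\operatorname{MTE}(p;x,x')=m(x,p)-m(x',p),\qquad
\operatorname{ASF}(x)=\int_0^1m(x,p)\,dp.
\]
If $\mathcal P_x=[a,b]$ and $Y_l\le Y_x\le Y_u$ almost surely for constants
$Y_l$ and $Y_u$, then
\[
(1-b+a)\,Y_l\;\le\;\operatorname{ASF}(x)-\int_a^bm(x,p)\,dp\;\le\;(1-b+a)\,Y_u.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:id}.
\end{proof}

\begin{remark}
Under the usual convention that $m(x,\cdot)$ is known on $\mathcal P_x$, the
theorem identifies the MTE on $\mathcal P_x\cap\mathcal P_{x'}$, and it
identifies $\operatorname{ASF}(x)$ when $\mathcal P_x=[0,1]$. Strictly speaking,
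conditional expectations, including the MTE, are determined only almost
everywhere. If $m$ is continuous on the support of $(X,P(Z,X))$, the data
determine it at every point of that support.
\end{remark}

\section{Summary and Discussion}\label{sec:summary}

For any data satisfying \eqref{eq:reg}, redrawing the outcome given the
treatment and its conditional rank produces a valid triangular model. The data
are compatible with the model exactly when this operation leaves their
distribution unchanged. Under the one-to-one condition of GKW it always does,
since the treatment and its rank leave no variation in the instrument.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

\begin{proof}
Let $W$ be uniform on $(0,1)$ and independent of $(Y,X,Z)$. Put
\begin{align*}
V&=P(Z,X), & h(z,v)&=Q_{X\mid Z=z}(v),\\
U&=(V,W), & g\big(x,(v,w)\big)&=Q_{Y\mid X=x,V=v}(w),
\end{align*}
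and let $Y^*=g(X,U)$.

\emph{Step 1: $(Y^*,X,Z)$ satisfies the model.}
By \eqref{eq:reg}, $h(z,\cdot)$ is the continuous, strictly increasing inverse
of $P(z,\cdot)$ restricted to $\{0<P(z,\cdot)<1\}$. So, for $0<v<1$,
\[
\mathbb P(V\le v\mid Z=z)=\mathbb P\big(X\le h(z,v)\mid Z=z\big)=v.
\]
Hence $V$ is uniform on $(0,1)$ and independent of $Z$, and $X=h(Z,V)$ almost
surely. As $W$ is independent of $(Z,V)$, it follows that $Z\indep(U,V)$.

\emph{Step 2: $(Y^*,X,Z)$ is distributed as $(Y,X,Z)$.}
Condition on $(X,V)=(x,v)$; what follows holds for almost every $(x,v)$. The
variable $W$ is still uniform, so \eqref{eq:quantile} gives, for all $y$,
\begin{equation}\label{eq:match}
\mathbb P(Y^*\le y\mid X=x,V=v)
=\mathbb P\big(W\le F_{Y\mid X=x,V=v}(y)\big)=F_{Y\mid X=x,V=v}(y).
\end{equation}
Since $X=h(Z,V)$ almost surely, \eqref{eq:kernel} shows that the conditional
distribution of $Z$ is carried by $\{z\in\mathcal Z:h(z,v)=x\}$. By
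Condition~\ref{c:inj}, this set is a single point. Thus, conditionally, $Y^*$ is
distributed as $Y$ while $X$ and $Z$ are constants. The two triples therefore
have the same conditional distribution, and integrating over $(x,v)$ finishes
the proof.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:relax}}

\subsection{Proof of Lemma~\ref{lem:cf}}\label{app:cf}

\begin{proof}
Since $Z\indep V$, one may take $P(z,\cdot)$ to be the distribution function of
$h(z,V)$. By Assumption~\ref{a:mon}, it equals the inverse of $h(z,\cdot)$ on
the open interval $h(z,(0,1))$, and it equals $0$ to the left and $1$ to the
right of that interval. This gives \eqref{eq:reg} and $P(Z,X)=V$.

By Assumption~\ref{a:ind}, $(Z,V,U)$ has distribution
$\mathbb P_Z(dz)\,dp\,\mu_p(du)$. Given $(Z,V)$, the treatment $X$ is therefore
fixed and $U$ has distribution $\mu_V$. So $Y=g(X,U)$ has distribution $K_{X,V}$
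given $(X,V,Z)$. This depends on $(X,V)$ alone, so it is also the distribution
of $Y$ given $(X,V)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Necessity is contained in Lemma~\ref{lem:cf}. For sufficiency, use the
construction of Appendix~\ref{app:main}, in which Step~1 and \eqref{eq:match}
rely only on \eqref{eq:reg}. Given $(X,V)$, the variable $Y^*$ is a function of
$W$ and hence is independent of $Z$. By \eqref{eq:ci}, $Y$ is conditionally
independent of $Z$ as well. The conditional distributions of $(Y^*,Z)$ and
$(Y,Z)$ are thus products, and by \eqref{eq:match} they have the same factors.
Integrating over $(X,V)$ shows that $(Y^*,X,Z)$ is distributed as $(Y,X,Z)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}\label{app:id}

\begin{proof}
Let $m(x,p)$ be the mean of $K_{x,p}$, or zero if there is no finite mean. By
Lemma~\ref{lem:cf}, $m$ is a version of $\mathbb E[Y\mid X=x,P(Z,X)=p]$. By the
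definition of $K$, the function $m(x,\cdot)$ is a version of
$\mathbb E[Y_x\mid V=\cdot\,]$ for every $x$. Taking the difference between $x$
and $x'$ gives the MTE, and integrating over the uniform variable $V$ gives the
ASF. For the bounds, $Y_l\le m(x,p)\le Y_u$ for almost every $p$; integrate this
over $(0,1)\setminus[a,b]$, which has length $1-b+a$.
\end{proof}

\end{document}
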